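# Shrinkage Schedules for Batch Normalization: Orthogonalization without Gradient Explosion When the Batch Is Smaller than the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) prevents the representations of a deep random network from collapsing, but makes its gradients explode. Exact orthogonalization together with bounded gradients has been proved only for a simplified linear network whose batch size equals its width. We settle the problem for the standard BN layer and smaller batches. The regularizer and gain of layer $\ell$ determine a shrinkage estimator that puts weight $\lambda_\ell$ on the sample variance. For linear networks with random orthogonal weights, we prove that the batch is orthogonalized and the gradients stay bounded in mean square **if and only if** $\sum\lambda_\ell=\infty$ and $\sum\lambda_\ell^2<\infty$. The bound on directional gradients is independent of both depth and width. For constant hyperparameters, the criterion holds exactly on the critical curve $\gamma^2=\epsilon$. Suitable schedules approach the smallest Jacobian norm possible for an equivariant orthogonalizing map. We also prove a high-probability guarantee for shaped leaky ReLU networks.

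**Keywords:** Batch normalization, Shrinkage estimation, Gradient explosion, Rank collapse, Stochastic approximation

## 1 Introduction

Two failures limit the depth of a randomly initialized network. Representations of different samples can become collinear, and gradients can grow exponentially. Batch normalization (Ioffe and Szegedy, 2015) prevents the first failure (Daneshmand et al., 2020, 2021) and causes the second (Yang et al., 2019).

Meterez et al. (2024) asked whether a BN network can avoid both. Their affirmative answer requires the batch size to equal the width. It also omits mean subtraction and uses linear activations, which they identify as limitations of their theory. This leaves the question open for the standard layer and for batches smaller than the width.

*Our aim is to decide, at every finite width and without changing the BN layer, exactly which choices of its regularizer and gain give both orthogonalization and bounded gradients.*

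### 1.1 A Brief Note on Signal Propagation with BN

At infinite width, Yang et al. (2019) show that gradients explode at the symmetric fixed point of a BN network, whatever the activation. They report that a larger regularizer $\epsilon$ reduces the explosion without eliminating it. At finite width $d$, Daneshmand et al. (2021) prove orthogonalization up to an error of order $d^{-1/2}$, under an assumption on the hidden singular values.

For Haar orthogonal weights, $\epsilon=0$ and batch size $d$, Meterez et al. (2024) prove exact orthogonalization at an exponential rate. They bound the expected logarithm of the weight gradient by $O(d^5(1+\phi_0^3))$, where $\phi_0$ is the input's isometry gap (Joudaki et al., 2023). Even in that square setting, the worst-case Lipschitz constant can be exponential in depth (Soleymani et al., 2026).

### 1.2 Relevance of Shrinkage to Gradient Explosion

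A square matrix with orthonormal columns has rows of equal length, so BN leaves it unchanged. A tall matrix does not have this property. Its channel variances fluctuate after every random rotation, even when the batch is exactly orthogonal, and BN divides by these fluctuations. The sample variance thus carries both a signal that drives orthogonalization and a noise that never disappears.

Shrinkage (James and Stein, 1961) separates the two effects. If the sample variance receives weight $\lambda$, we show that the progress per layer is of order $\lambda$, while the lasting cost to the gradient is of order $\lambda^2$. The step-size conditions of Robbins and Monro (1951) then turn out to be both necessary and sufficient.

Shrinkage of BN statistics is used by Khoshsirat and Kambhamettu (2024) and Ivolgina et al. (2025). The latter observe that an enlarged variance estimate limits the expansion of a single layer, a fact we use in Lemma 2. Square-summable layer strengths also appear in residual scaling (Hayou et al., 2021) and activation shaping (Li et al., 2022).

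Section 2 writes BN as a shrinkage rule. Section 3 states the results with proof sketches, Section 4 applies them, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 BN Written as a Shrinkage Rule

Let $H_\ell\in\mathbb R^{d\times N}$ represent $N$ samples at layer $\ell$. The network is
$$H_{\ell+1}=\mathrm{BN}_\ell(W_\ell H_\ell),$$
where the $W_\ell$ are independent and Haar distributed on $O(d)$. The layer acts on each row $h$ by
$$h\mapsto\gamma_\ell\,\frac{h-\mu(h)\mathbf 1}{\sqrt{\sigma^2(h)+\epsilon_\ell}}.$$
Here $\mu$ and $\sigma^2$ are the sample mean and variance, and $\gamma_\ell,\epsilon_\ell>0$ are arbitrary deterministic numbers.

Put $n=N-1$, and let the columns of $B\in\mathbb R^{N\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. Everything below also holds without mean subtraction, with $n=N$ and $B=I$. We assume that $2\le n\le d$ and that $H_0B$ has rank $n$. Unmarked matrix norms are Frobenius norms.

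> **Shrinkage Formulas for BN.** Let $\kappa=(d+2)/(n+2)$ and $q_0=\|H_0B\|^2/(Nd)$. Define
> $$\lambda_\ell=\frac{q_\ell}{q_\ell+\epsilon_\ell},\qquad q_{\ell+1}=\gamma_\ell^2\lambda_\ell,\qquad X_\ell=\frac{H_\ell B}{\sqrt{\kappa Nq_\ell}}.\tag{1}$$
> Then $X_{\ell+1}$ is obtained from $W_\ell X_\ell$ by the row map
> $$y\mapsto\frac{y}{\sqrt{(1-\lambda_\ell)+\lambda_\ell r}},\qquad r=\kappa|y|^2.\tag{2}$$

This follows by substitution, since $r$ is the channel variance in units of $q_\ell$. Every sequence $\lambda_\ell\in(0,1)$ can be realized, by taking $\gamma_\ell^2=1/\lambda_\ell$ and $\epsilon_\ell=q_\ell(1-\lambda_\ell)/\lambda_\ell$.

Write $T=X^\top X$. We use the isometry gap, Stein's loss and its symmetrization:
$$\phi=\log\frac{\operatorname{tr}T}{n}-\frac1n\log\det T,\qquad \mathcal L=\operatorname{tr}T-\log\det T-n,\qquad \Psi=\operatorname{tr}(T+T^{-1})-2n.$$
They satisfy $0\le n\phi\le\mathcal L\le\Psi$. A subscript $\ell$ denotes evaluation at $X_\ell$. The gap vanishes exactly when $T$ is a multiple of $I$. With mean subtraction, this says that the samples form a regular simplex.

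Let $J_L=\partial X_L/\partial X_0$. We differentiate through the batch statistics and hold the numbers $q_\ell$ fixed. Thus $J_L$ measures the gradient relative to the scale of the output, and cannot be made small by lowering the last gain.

The network **orthogonalizes** if $\phi_\ell\to0$ in probability. It has **bounded gradients** if $\sup_L\mathbb E\|J_L\|_{\rm op}^2<\infty$.

## 3 Orthogonalization and Bounded Gradients under Shrinkage

### 3.1 Bounds for an Arbitrary Schedule

Define
$$S_L=\sum_{\ell<L}\frac{\lambda_\ell^2}{(1-\lambda_\ell)^3},\qquad \Lambda_{k,L}=\frac2{n+2}\sum_{k\le\ell<L}\lambda_\ell.$$
Our first result shows that $\Lambda$ governs orthogonalization, while only $S_L$ enters the gradient bounds.

> **Theorem 1.** There is a constant $C_n$, depending only on $n$, such that for every schedule, every $k<L$ and every $\delta\in\mathbb R^{d\times n}$,
> $$\mathbb E\|J_L\delta\|^2\le30\,e^{2n\phi_0+C_nS_L}\|\delta\|^2,\tag{3}$$
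> $$\mathbb E\|\partial X_L/\partial W_k\|^2\le4nd\,e^{n\phi_0+C_nS_L},\tag{4}$$
> $$\mathbb E\Psi_L\le C_ne^{C_nS_L}\Big(\Psi_0e^{-\Lambda_{0,L}}+\sum_{\ell<L}\lambda_\ell^2e^{-\Lambda_{\ell+1,L}}\Big).\tag{5}$$

*Sketch of the Proof.* Multiplying layerwise operator norms gives a bound that diverges whenever $\sum\lambda_\ell$ does. We instead follow
$$G(X,\delta)=e^{\mathcal L}\operatorname{tr}(\delta T^{-1}\delta^\top).$$
To first order in $\lambda$, any expected growth of the trace is offset by the decrease of Stein's loss. The remainder is $O(\lambda^2)G$, uniformly in the width and in the conditioning of $T$. ∎

### 3.2 The Exact Criterion

Our second result classifies all schedules.

> **Theorem 2.** Suppose that $n<d$ and $\phi_0>0$.
>
> 1. The network orthogonalizes if and only if $\lambda_\ell\to0$ and $\sum\lambda_\ell=\infty$.
> 2. It has bounded gradients if and only if $\sum\lambda_\ell^2<\infty$. More precisely, there is $c=c(n,d)>0$ such that every schedule satisfies
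> $$\mathbb E\|J_L\|_{\rm op}^2\ge c\exp\Big(c\sum_{\ell<L}\lambda_\ell^2\Big).\tag{6}$$
>
> Hence both properties hold if and only if
> $$\sum_\ell\lambda_\ell=\infty\quad\text{and}\quad\sum_\ell\lambda_\ell^2<\infty.\tag{7}$$
> In that case, $T_\ell\to I$ almost surely.

*Sketch of the Proof.* The main point is (6). Turn one singular vector of the batch through an angle $\pi$. The column space of the output returns to itself with reversed orientation, so it travels a distance of at least $\pi$. Its average speed is therefore at least one. The speed differs from one by order $\lambda$ with positive probability, which gives a gain of order $\lambda^2$ in mean square. A weight built from $\Psi$ handles nearly singular batches. ∎

### 3.3 The Infinite-Depth Limit

Let $U(X)=X(X^\top X)^{-1/2}$ be the polar factor, and put $O_L=W_{L-1}\cdots W_0$.

> **Theorem 3.** Under (7), both $O_L^\top X_L$ and $O_L^\top J_L$ converge almost surely. Fix $X_0$, and take any sequence of such schedules along which $\sum\lambda_\ell^2\to0$. Then the two limits converge in probability to $U(X_0)$ and its derivative $DU(X_0)$. Moreover,
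> $$\|DU(X_0)\|_{\rm op}\le1/\sigma_{\min}(X_0).$$

**Remark.** For $n<d$ this value is optimal. Let $F$ be any $C^1$ map from full-rank matrices to orthonormal frames that commutes with right multiplication by $O(n)$. A half-turn of the smallest singular vector is a path of length $\pi\sigma_{\min}$ with constant Gram matrix. It sends the corresponding unit vector of the output to its antipode. The average of $\|DF\|_{\rm op}$ along this path is therefore at least $1/\sigma_{\min}$.

*Sketch of the Proof.* The first-order mean motion changes the singular values and preserves the polar factor. That factor and its derivative are thus martingales up to summable errors. Perturbations of the Gram matrix decay. ∎

## 4 Applications

### 4.1 Application to Constant Hyperparameters

If $\gamma_\ell=\gamma$ and $\epsilon_\ell=\epsilon$, then (1) gives $q_{\ell+1}^{-1}=\gamma^{-2}(1+\epsilon q_\ell^{-1})$. Theorem 2 yields the following phase diagram.

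| Regime | Weights $\lambda_\ell$ | Orthogonalizes | Mean-square gradient |
|---|---|---|---|
| $\gamma^2<\epsilon$ | decay geometrically | no | bounded |
| $\gamma^2=\epsilon$ | $1/(\ell+1+\epsilon/q_0)$ | **yes** | **bounded** |
| $\gamma^2>\epsilon$ | tend to $1-\epsilon/\gamma^2$ | no | exponential in depth |

Thus BN has a critical curve, analogous to the edge of chaos of unnormalized networks (Schoenholz et al., 2017). On this curve, (5) gives $\mathbb E\phi_L=O(L^{-2/(n+2)})$. The raw activations decay like $L^{-1/2}$, which one deterministic rescaling of the output corrects.

### 4.2 Application to Networks of Constant Scale

Standardize the input so that $q_0=1$. For $\ell_0\ge2(n+2)$, take
$$\gamma_\ell^2=1+\epsilon_\ell=\frac{\ell+\ell_0}{n+2}.$$
Then $q_\ell=1$ and $\lambda_\ell=(n+2)/(\ell+\ell_0)$, so (5) gives $\mathbb E\phi_L=O(1/L)$.

We can choose $\ell_0$, depending only on $n$, so that $C_nS_\infty\le1$. For any 1-Lipschitz loss of $X_L$, (4) and Jensen's inequality then give
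$$\mathbb E\log\|\nabla_{W_k}\mathrm{loss}\|\le\tfrac12\big(n\phi_0+\log(4nd)+1\big)$$
at every depth and for all $2\le n\le d$. The construction of Meterez et al. (2024) gives $O(d^5(1+\phi_0^3))$ and requires $n=d$.

### 4.3 Application to Leaky ReLU Networks

Now follow $\mathrm{BN}_\ell$ by the activation $z\mapsto z+\alpha_\ell|z|$, where $\alpha_\ell\in[0,1]$. Keep the definitions (1), and put $\omega_\ell=\lambda_\ell+\alpha_\ell$.

> **Theorem 4.** For every full-rank $X_0$ and every $p\in(0,1)$, there is $\tau>0$ with the following property. If
> $$\sum\lambda_\ell=\infty,\qquad\sum\omega_\ell^2<\infty,\qquad\sum\omega_\ell^4/\lambda_\ell\le\tau,$$
> then, with probability at least $1-p$, we have $T_\ell\to I$ and $\sup_L\|J_L\|_{\rm op}<\infty$.

The total nonlinearity $\sum\alpha_\ell^2$ can be arbitrarily large. Given $A>0$, take $\lambda_\ell=(\ell+m)^{-2/3}$ and $\alpha_\ell=\sqrt{Am}/(\ell+m)$. Then $\sum\alpha_\ell^2\ge A$, while $\sum\omega_\ell^4/\lambda_\ell=O(m^{-1}+A^2m^{-1/3})$. The theorem applies for large $m$.

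## 5 Discussion and Conclusion

Shrinkage also controls the worst case. The Jacobian of (2) has norm at most $(1-\lambda_\ell)^{-1/2}$. On the critical curve, the map $X_0\mapsto X_L$ is therefore globally Lipschitz with constant
$$\prod_{\ell<L}(1-\lambda_\ell)^{-1/2}=\sqrt{1+Lq_0/\epsilon}$$
for all orthogonal weights. Orthogonalization thus does not require the exponential Lipschitz growth that Soleymani et al. (2026) establish at $\epsilon=0$.

In summary, standard BN can orthogonalize a batch smaller than the width without gradient explosion, and (7) says exactly when it does. The results concern orthogonal initialization and do not address training. The converse is a mean-square statement for linear activations. The nonlinear theorem gives a sufficient condition, for activations that approach the identity with depth.

## Appendix A. Detailed Proofs

### A.1 Preliminaries

**One layer.** Replace $X_\ell$ by $O_\ell^\top X_\ell$, and do the same for perturbations. This preserves Gram matrices and norms. The matrices $O_1,O_2,\dots$ are independent and Haar distributed. One layer therefore becomes
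$$X'=MX,\qquad M=\sum_im_iw_iw_i^\top,\qquad m_i=(1+\lambda(r_i-1))^{-1/2},\qquad r_i=\kappa|X^\top w_i|^2,$$
where $w_1,\dots,w_d$ are the rows of a fresh Haar matrix $W$. Note that
$$M^{-2}=I+\lambda R,\qquad R=\sum_i(r_i-1)w_iw_i^\top.$$
Primes denote values after the layer. In particular, $\delta'$ is the derivative of $X'$ in the direction $\delta$. One-layer expectations are over $W$.

**An invariant set.** Let $\mathcal S$ be the set of full-rank $X$ with $1\le\kappa\operatorname{tr}T\le d$. It contains $X_0$. The function $f(r)=r/(1-\lambda+\lambda r)$ is increasing and concave, with $f(0)=0$ and $f(1)=1$. Since $\kappa\operatorname{tr}T=\sum r_i$ and $\kappa\operatorname{tr}T'=\sum f(r_i)$, subadditivity and Jensen's inequality show that $\mathcal S$ is invariant. On $\mathcal S$,
$$\operatorname{tr}T\le(n+2)\,d/(d+2).\tag{8}$$

**The mean motion.** Put
$$a=\operatorname{tr}T-n,\qquad V=\|T-I\|^2,\qquad\Gamma=aI+2(T-I),\qquad\dot T=X^\top\delta+\delta^\top X.$$
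For symmetric $A$ and a uniform unit vector $w$,
$$\mathbb E[(w^\top Aw)ww^\top]=\frac{(\operatorname{tr}A)I+2A}{d(d+2)}.$$
Hence $\mathbb E[RX]=X\Gamma/(n+2)$ for every $X$. For a smooth function $g(X,\delta)$, define
$$\mathcal Dg=(n+2)\,\mathbb E\,\partial_\lambda g(X',\delta')\big|_{\lambda=0}.$$
This operator obeys the chain rule, and
$$\mathcal DX=-\tfrac12X\Gamma,\qquad\mathcal D\delta=-\tfrac12\delta\Gamma-\tfrac12X\big((\operatorname{tr}\dot T)I+2\dot T\big),\qquad\mathcal DT=-T\Gamma.\tag{9}$$

**Moment bounds.** Let $X\in\mathcal S$, $U=U(X)$ and $\eta=\delta T^{-1/2}$, with $\delta$ scaled so that $\|\eta\|=1$. Define
$$u_i=U^\top w_i,\qquad\eta_i=\eta^\top w_i,\qquad\xi_i=1+d|u_i|^2+d|\eta_i|^2,\qquad\Xi=\frac1d\sum_i\xi_i^5.$$
Since $\kappa\|T\|_{\rm op}\le d$, we have $1+r_i\le\xi_i$. For a unit vector $v$, we have $d^k\,\mathbb E\langle w,v\rangle^{2k}\le(2k-1)!!$. The inequalities of Jensen and Minkowski then give
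$$\mathbb E\,\Xi^k\le\mathbb E\,\xi_1^{5k}\le C_{n,k},\tag{10}$$
uniformly in $d$, $X$ and $\delta$.

The matrix $MU(U^\top M^2U)^{-1}U^\top M$ is an orthogonal projection, so it is at most $I$. Multiplying by $U^\top M^{-1}$ on the left and its transpose on the right gives
$$(U^\top M^2U)^{-1}\preceq U^\top M^{-2}U\preceq\Xi I.\tag{11}$$

**Almost supermartingales.** We use the following theorem of Robbins and Siegmund (1971). Suppose that nonnegative adapted sequences satisfy
$$\mathbb E[Y_{\ell+1}\mid\mathcal F_\ell]\le(1+a_\ell)Y_\ell+b_\ell-c_\ell.$$
Then, almost surely on the event $\sum(a_\ell+b_\ell)<\infty$, the sequence $Y_\ell$ has a finite limit and $\sum c_\ell<\infty$.

### A.2 Proof of Theorem 1

In this subsection, constants $C$ depend only on $n$.

**Lemma 1.** Let $X\in\mathcal S$, $\lambda\in[0,1)$ and $\Phi=\Psi e^{\operatorname{tr}T/(n+2)}$. Then
$$\mathbb E\Psi'\le\Big(1-\frac{2\lambda}{d+2}\Big)\Psi-\frac{2\lambda V}{n+2}+C\lambda^2,\tag{12}$$
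$$\mathbb E\Phi'\le\Big(1-\frac{2\lambda}{n+2}+C\lambda^2\Big)\Phi+C\lambda^2.\tag{13}$$

*Proof.* The identity $M^2=I-\lambda R+\lambda^2R^2M^2$ gives
$$\operatorname{tr}T'=\operatorname{tr}T-\lambda\operatorname{tr}(X^\top RX)+\lambda^2Y_2,\qquad 0\le Y_2=\kappa^{-1}\sum_i(r_i-1)^2f(r_i)\le C\Xi,$$
where we used $f(r)\le\max(1,r)$. Combining this with (11), we obtain
$$\Psi'\le\Psi+\lambda Y_1+\lambda^2Y_2,\qquad Y_1=\operatorname{tr}\big((T^{-1}-T)U^\top RU\big).$$
Here $|Y_1|\le(\Psi+2n)\Xi$, and
$$(n+2)\,\mathbb EY_1=\operatorname{tr}\big((T^{-1}-T)\Gamma\big)=-(2-a)\Psi-2a^2-2V.$$
By (8), $2-a\ge2(n+2)/(d+2)$. This proves (12).

Next put $\Delta=(\operatorname{tr}T'-\operatorname{tr}T)/(n+2)$, so that $|\Delta|\le\min(1,C\lambda\Xi)$. Since $\operatorname{tr}(T\Gamma)=(n+2)a+a^2+2V$, we have
$$\mathbb E\Delta\le-\frac{\lambda a}{n+2}+C\lambda^2.$$
Using $e^\Delta\le1+\Delta+\Delta^2$ and (10),
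$$\mathbb E[\Psi'e^\Delta]\le\Psi+\lambda\,\mathbb EY_1+\Psi\,\mathbb E\Delta+C\lambda^2(1+\Psi).$$
The two terms proportional to $a\Psi$ cancel, which gives (13). ∎

**Lemma 2.** For $X\in\mathcal S$ and $\lambda\in[0,1)$,
$$\mathbb EG'\le\big(1+C\lambda^2(1-\lambda)^{-3}\big)G.$$
The same inequality holds with $e^{\mathcal L}$ in place of $G$.

*Proof.* **First order.** By (9),
$$\mathcal D\mathcal L=-\operatorname{tr}((T-I)\Gamma)=-a^2-2V.\tag{14}$$
Let $\Omega=U^\top\eta$, so that $\dot T=T^{1/2}(\Omega+\Omega^\top)T^{1/2}$. In $\mathcal D\operatorname{tr}(\delta T^{-1}\delta^\top)$, the contribution of $-\frac12\delta\Gamma$ cancels that of $\mathcal D(T^{-1})=T^{-1}\Gamma$. Writing $\operatorname{sym}$ for the symmetric part, we are left with
$$\begin{aligned}\mathcal D\operatorname{tr}(\delta T^{-1}\delta^\top)&=-2\operatorname{tr}(T\Omega)\operatorname{tr}\Omega-4\langle\operatorname{sym}(T\Omega),\operatorname{sym}\Omega\rangle\\&\le\tfrac12\big(\operatorname{tr}((T-I)\Omega)\big)^2+\|(T-I)\Omega\|^2\\&\le\tfrac32V\|\eta\|^2.\end{aligned}$$
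The first inequality uses $-4\langle y,z\rangle\le\|y-z\|^2$ twice. Together with (14), this proves
$$\mathcal DG\le0\quad\text{for every full-rank }X.\tag{15}$$

**Remainder.** Scale so that $\|\eta\|=1$, and define
$$\zeta_i=m_i\eta_i-\lambda m_i^3\kappa(u_i^\top T\eta_i)u_i,\qquad E_\lambda=\sum_i\zeta_i\zeta_i^\top,\qquad A_\lambda=\sum_im_i^2u_iu_i^\top.$$
Then $w_i^\top\delta'T^{-1/2}=\zeta_i^\top$ and $T'=T^{1/2}A_\lambda T^{1/2}$. Therefore
$$G'/G=\operatorname{tr}(E_\lambda A_\lambda^{-1})\,(\det A_\lambda)^{-1}\,e^{\operatorname{tr}(T(A_\lambda-I))}.\tag{16}$$
The exponential is at most $e^{n+2}$ by (8), and $\|A_\lambda^{-1}\|_{\rm op}\le\Xi$ by (11).

Suppose that $\lambda\le\frac12$. For $j\le2$ and $k\le3$, we have $|\partial_\lambda^jm_i^k|\le C\xi_i^j$. Also $|\kappa u_i^\top T\eta_i|\le\xi_i$. Hence
$$|\partial_\lambda^j\zeta_i|\le C\xi_i^{j+3/2}/\sqrt d,\qquad\|\partial_\lambda^jE_\lambda\|+\|\partial_\lambda^jA_\lambda\|\le C\Xi.$$
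The second derivative of (16) is thus bounded by $C$ times a power of $\Xi$ that depends only on $n$. Taylor's theorem, (10) and (15) give $\mathbb EG'/G\le1+C\lambda^2$.

For $\lambda>\frac12$, use $m_i\le(1-\lambda)^{-1/2}$ to get $\operatorname{tr}E_\lambda\le C(1-\lambda)^{-3}\Xi$. Then (16) gives $\mathbb EG'/G\le C(1-\lambda)^{-3}$, which suffices.

For $e^{\mathcal L}$, omit the first factor of (16) and use (14). ∎

We now prove the theorem. Each eigenvalue $x$ of $T$ satisfies $\mathcal L\ge x-1-\log x$. Hence $xe^{-\mathcal L}\le4/e$ and $x^{-1}e^{-\mathcal L}\le e$, so
$$\tfrac e4\|\delta\|^2\le G\le e^{2\mathcal L+1}\|\delta\|^2.\tag{17}$$
The number $\rho=\operatorname{tr}T_0/n$ lies in $[1,1+2/n]$, and therefore
$$\mathcal L_0=n\phi_0+n(\rho-1-\log\rho)\le n\phi_0+1.$$
Iterating Lemma 2 proves (3), because $4e^2<30$.

Perturbing $W_k$ in the direction $W_kE$ has the same effect as perturbing $X_k$ by $EX_k$. As $E$ runs over an orthonormal basis of $\mathbb R^{d\times d}$,
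$$\sum_EG(X_k,EX_k)=nd\,e^{\mathcal L_k}.$$
Apply Lemma 2 to $e^{\mathcal L}$ before layer $k$, and to $G$ from layer $k$ onward. With (17), this proves (4).

Finally, $\Psi\le\Phi\le e\Psi$ on $\mathcal S$, so iterating (13) proves (5). ∎

### A.3 Proof of Theorem 2

Constants may now depend on $n$ and $d$. Let $P^\perp$ be the projection onto the orthogonal complement of the column space of $X$, and put
$$Q(X,\delta)=\operatorname{tr}(\delta^\top P^\perp\delta\,T^{-1}).$$
The layer commutes with right multiplication by $O(n)$. In a one-layer estimate we may therefore assume that
$$X=\sum_{j\le n}\sqrt{x_j}\,v_je_j^\top$$
for an orthonormal basis $v_1,\dots,v_d$. Define
$$\delta^{kj}=\sqrt{x_j}\,v_ke_j^\top,\qquad s_j=Q\big(X',(\delta^{n+1,j})'\big)^{1/2}.$$

The next lemma averages over noncontractible loops. This device is classical in lower bounds for the energy of maps (Croke, 1987).

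**Lemma 3.** We have $\mathbb Es_j\ge1$. Moreover, for every bounded nonnegative function $g$ of the spectrum of $T'$,
$$\mathbb E[gQ']\ge Q\,\min_j\mathbb E[gs_j^2].\tag{18}$$

*Proof.* Let $X(\theta)$ be obtained by replacing $v_j$ with $v_j\cos\theta+v_{n+1}\sin\theta$. Fix $W$, and let $Y(\theta)$ be the output of the layer. Then $Y(\pi)=Y(0)\Sigma$, where $\Sigma$ changes the sign of column $j$.

With dots denoting derivatives in $\theta$, solve
$$\dot A=-(Y^\top Y)^{-1}Y^\top\dot YA,\qquad A(0)=(Y(0)^\top Y(0))^{-1/2},$$
and put $F=YA$. The columns of $\dot F$ are orthogonal to those of $Y$. Hence $F$ remains orthonormal, $AA^\top=(Y^\top Y)^{-1}$, and $\|\dot F\|^2=Q(Y,\dot Y)$.

Since $\det A>0$ throughout, $F(\pi)=F(0)\Sigma_*$ for an orthogonal matrix $\Sigma_*$ of determinant $-1$. There is a unit vector $z$ with $\Sigma_*z=-z$. The curve $F(\theta)z$ joins antipodal points of the unit sphere, so
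$$\int_0^\pi Q(Y,\dot Y)^{1/2}\,d\theta\ge\pi.$$
For each $\theta$, the pair $(X(\theta),\dot X(\theta))$ is a left rotation of $(X,\delta^{n+1,j})$. The integrand therefore has the law of $s_j$. This proves $\mathbb Es_j\ge1$.

For (18), consider the nonnegative quadratic form $\delta\mapsto\mathbb E[gQ']$. It is invariant under $\delta\mapsto O\delta\Sigma$ whenever $O,\Sigma$ are orthogonal and $OX\Sigma=X$.

Reflecting $v_k$, for $k>n$, shows that $\delta^{kj}$ is orthogonal under this form to every $\delta^{k'j'}$ with $k'\ne k$. Reflecting $v_j$ and $e_j$ together shows that it is also orthogonal to $\delta^{kj'}$ for $j'\ne j$. Permuting $v_{n+1},\dots,v_d$ shows that the form takes the value $\mathbb E[gs_j^2]$ at $\delta^{kj}$. Finally, $Q(X,\delta)$ is the sum of the squared coefficients of $\delta$ on the $\delta^{kj}$ with $k>n$. ∎

**Lemma 4.** For every $b>0$, there are $p,c_1,C_1>0$ with the following property. If $X\in\mathcal S$, $\Psi\le b$, $j\le n$ and $\lambda\in(0,1)$, then with probability at least $p$,
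$$s_j\le1-c_1\lambda\quad\text{and}\quad|\Psi'-\Psi|\le C_1\lambda.$$

*Proof.* Let $k=d-n+1\ge2$. Consider the frame in which
$$Wv_j=(e_1+\dots+e_k)/\sqrt k,\qquad Wv_{n+1}=(e_1-e_2)/\sqrt2,\tag{19}$$
and the other vectors among $Wv_1,\dots,Wv_n$ are $e_{k+1},\dots,e_d$.

Put $r=\kappa x_j/k$. The layer multiplies column $j$ by $(1-\lambda+\lambda r)^{-1/2}$, and multiplies $\delta^{n+1,j}$ by $(1-\lambda)(1-\lambda+\lambda r)^{-3/2}$. The other columns are only rescaled. Thus
$$s_j=\frac{1-\lambda}{1-\lambda+\lambda r}\le1-\lambda\min(r,1).$$

All rows of $WX$ are nonzero at this frame. Near it, $s_j^2$ and $\Psi'$ are therefore smooth in the frame, the eigenvalues and $\lambda\in[0,1]$. It follows that $(1-s_j^2)/\lambda$ and $(\Psi'-\Psi)/\lambda$ extend continuously to $\lambda=0$.

The eigenvalues lie in a compact subset of $(0,\infty)$. On one fixed neighborhood of (19), the first ratio is hence bounded below by a positive constant, and the second is bounded. That neighborhood has positive Haar measure. ∎

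**Proof of part 2.** Sufficiency follows by summing (3) over an orthonormal basis of directions. It remains to prove (6).

Let $C$ be the constant in (12). Put $b=C(d+2)$, and take $p,c_1,C_1$ from Lemma 4. Define
$$Z=K+\Psi,\qquad K=\max\Big\{2,\ C_1,\ \frac{2C_1}{c_1},\ \frac{16C}{pc_1^2}\Big\}.$$
Expanding the square below and using $\mathbb Es_j\ge1$ gives
$$\mathbb E\Big[\frac Z{Z'}s_j^2\Big]\ge1-\frac{\mathbb E\Psi'-\Psi}{Z}+\mathbb E\Big[\frac Z{Z'}\Big(s_j-\frac{Z'}Z\Big)^2\Big].\tag{20}$$

*Case 1: $\Psi>b$.* By (12), $\mathbb E\Psi'-\Psi\le-\lambda\Psi/(d+2)$. The right side of (20) is at least
$$1+\frac{\lambda b}{(d+2)(K+b)}.$$

*Case 2: $\Psi\le b$.* On the event of Lemma 4, we have $1-c_1\lambda/2\le Z'/Z\le2$. The right side of (20) is at least
$$1-\frac{C\lambda^2}K+\frac{pc_1^2\lambda^2}8\ge1+\frac{pc_1^2\lambda^2}{16}.$$

In both cases, (18) with $g=1/Z'$ yields
$$\mathbb E[Q'/Z']\ge(1+c\lambda^2)\,Q/Z.$$
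The smallest eigenvalue of $T$ satisfies $1/x_{\min}\le2+\Psi$, so $Q/Z\le\|\delta\|^2$.

At the input, choose a unit direction with $Q=1/x_{\min}$. The product $x_{\min}(K+\Psi)$ is bounded on $\mathcal S$, so the initial value of $Q/Z$ is bounded below by a positive constant. Iterating proves (6).

**Proof of part 1, sufficiency.** Suppose that $\lambda_\ell\to0$ and $\sum\lambda_\ell=\infty$. For any $t>0$ and all large $\ell$, (12) gives
$$\mathbb E\Psi_{\ell+1}-t\le\Big(1-\frac{2\lambda_\ell}{d+2}\Big)(\mathbb E\Psi_\ell-t).$$
Hence $\mathbb E\Psi_\ell\to0$.

Under (7), apply the Robbins–Siegmund theorem to (12). Almost surely, $\Psi_\ell$ converges and
$$\sum_\ell\lambda_\ell(\Psi_\ell+V_\ell)<\infty.\tag{21}$$
The limit must be zero, so $T_\ell\to I$. This argument also applies when $n=d$.

**Proof of part 1, necessity.** Suppose first that $\sum\lambda_\ell<\infty$. Let $\chi>1$ be the condition number of $T_0$. Since
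$$(1+\lambda d)^{-1}I\preceq M^2\preceq(1-\lambda)^{-1}I,$$
there is a $k$ such that the layers from $k$ onward reduce the condition number by a total factor of at most $\chi^{1/3}$.

Every symmetric matrix is orthogonally similar to one with constant diagonal. We can therefore choose the first $k$ weights so that each $M$ is scalar. By continuity, the condition number of $T_k$ exceeds $\chi^{2/3}$ with positive probability. On that event it always remains above $\chi^{1/3}$, so the network does not orthogonalize.

Suppose next that $\lambda_\ell\ge\lambda_*>0$ infinitely often. If $T=xI$, the frame (19) produces the eigenvalues
$$\frac{x}{1-\lambda+\lambda\kappa x/(d-n+1)}\quad\text{and}\quad\frac{x}{1-\lambda+\lambda\kappa x}.$$
These differ for every $\lambda\in[\lambda_*,1]$. The sublevel sets of $\phi$ in $\mathcal S$ are compact. By continuity, there are $t,p'>0$ such that $\phi\le t$ and $\lambda\ge\lambda_*$ imply $\mathbb P(\phi'>t)\ge p'$. Thus
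$$\mathbb P(\phi_\ell>t)+\mathbb P(\phi_{\ell+1}>t)\ge p'$$
infinitely often, and again the network does not orthogonalize. ∎

### A.4 Proof of Theorem 3

Fix a unit direction $\delta_0$. By (21), Lemma 2 and (17), almost surely
$$T_\ell\to I,\qquad\sum\lambda_\ell V_\ell<\infty,\qquad\sup_\ell\|\delta_\ell\|<\infty.$$
Only finitely many $\lambda_\ell$ exceed $\frac12$, and these layers do not affect convergence. The one-layer estimates below are for $\lambda\le\frac12$.

**Perturbations of the Gram matrix vanish.** By (9),
$$\mathcal D\dot T=-\dot T\Gamma-T\big((\operatorname{tr}\dot T)I+2\dot T\big).$$
At $T=I$, this gives $\mathcal D\|\dot T\|^2\le-4\|\dot T\|^2$. The expression is affine in $T$, so in general
$$\mathcal D\|\dot T\|^2\le(-4+C\sqrt V)\|\dot T\|^2\le(-2+C'V)\|\dot T\|^2.$$
The layer is smooth on the compact closure of $\mathcal S$, and $\delta'$ is linear in $\delta$. Taylor's theorem gives
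$$\mathbb E\|\dot T'\|^2\le(1+C\lambda V)\|\dot T\|^2+C\lambda^2\|\delta\|^2-\frac{2\lambda}{n+2}\|\dot T\|^2.$$
By the Robbins–Siegmund theorem and $\sum\lambda_\ell=\infty$, we have $\dot T_\ell\to0$ almost surely. Differentiating $X=U(X)T^{1/2}$ then shows that
$$(X_\ell,\delta_\ell)-\Theta_\ell\to0,\qquad\text{where }\Theta=(U(X),DU(X)\delta).$$

**The polar factor converges.** For small $t$, the matrices $X$ and $X(I-t\Gamma)$ have the same polar factor, since $\Gamma$ is symmetric and commutes with $T$. Thus $DU(X)[X\Gamma]=0$ identically. Differentiating this identity in the direction $\delta$ and using (9) gives $\mathcal D\Theta=0$.

On the compact set $\{\Psi\le b\}\cap\mathcal S$, we therefore have
$$\|\Theta'-\Theta\|\le C_b\lambda(1+\|\delta\|),\qquad\|\mathbb E\Theta'-\Theta\|\le C_b\lambda^2(1+\|\delta\|).$$
Stop the process when $\Psi$ first exceeds $b$. By (3), the stopped process $\Theta$ is an $L^2$-bounded martingale plus an absolutely convergent series. It converges almost surely. If $\sum\lambda_\ell^2\le\frac14$, the expected distance of its limit from $\Theta_0$ is at most $C_{b,X_0}(\sum\lambda_\ell^2)^{1/2}$.

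By (12), $\Psi_\ell+C\sum_{k\ge\ell}\lambda_k^2$ is a nonnegative supermartingale. The probability of ever stopping is therefore at most $(\Psi_0+C\sum\lambda_\ell^2)/b$. Letting $b\to\infty$ proves almost sure convergence. Taking first $b$ large and then $\sum\lambda_\ell^2$ small proves convergence of the limits to $\Theta_0$. Apply this to each direction of a basis.

Finally, write $X=\sum_j\sqrt{x_j}\,v_je_j^\top$ and $\delta=\sum_{k,j} t_{kj}v_ke_j^\top$. The coefficients of $DU(X)\delta$ are
$$\frac{t_{kj}}{\sqrt{x_j}}\quad(k>n),\qquad\frac{t_{kj}-t_{jk}}{\sqrt{x_j}+\sqrt{x_k}}\quad(k\le n).$$
These give the stated operator norm bound. ∎

### A.5 Proof of Theorem 4

The activation is positively homogeneous, so in the coordinates of A.1 one layer is
$$X'=MX+\alpha W^\top|WMXB^\top|\,B,$$
with the absolute value taken entrywise. For full-rank $X$, all entries of $WXB^\top$ are almost surely nonzero. The layer is then differentiable at $X$, and the signs inside the absolute value do not depend on $\lambda$.

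The term multiplied by $\alpha$ is odd under $W\mapsto-W$, and so is its derivative in $X$. Both have mean zero. The first-order mean motion is consequently still described by (14) and (15).

Choose $b>\mathcal L_0$ with $\mathcal L_0^2/b^2\le p/2$. The set $\{\mathcal L\le b\}$ is a compact set of full-rank matrices. On it, $V\ge c\mathcal L$ and $\|\nabla\mathcal L\|\le C\sqrt{\mathcal L}$, with constants depending on $n,d,b$.

Since $\omega_\ell^3\le\omega_\ell^4/\lambda_\ell\le\tau$, taking $\tau$ small makes every step uniformly small. Taylor expansion in $(\lambda,\alpha)$ gives, on this set,
$$\mathbb E\mathcal L'-\mathcal L\le-c\lambda\mathcal L+C\omega^2,\qquad|\mathcal L'-\mathcal L|\le C(\omega\sqrt{\mathcal L}+\omega^2),\qquad\mathbb EG'\le(1+C\omega^2)G.\tag{22}$$
The first two inequalities imply
$$\mathbb E(\mathcal L')^2-\mathcal L^2\le-2c\lambda\mathcal L^2+C\omega^2\mathcal L+C\omega^4\le C'\omega^4/\lambda,$$
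where the last step maximizes the quadratic in $\mathcal L$.

Stop when $\mathcal L$ first exceeds $b$. The probability of ever stopping is at most $(\mathcal L_0^2+C'\tau)/b^2$, which is at most $p$ for small $\tau$.

Apply the Robbins–Siegmund theorem to the first and third inequalities of (22) for the stopped process. Almost surely on the event that it never stops, $\mathcal L_\ell\to0$ and $G_\ell$ is bounded for every direction in a basis. The lower bound in (17) holds for all full-rank $X$, and it completes the proof. ∎

## References

C. B. Croke. Lower bounds on the energy of maps. *Duke Mathematical Journal*, 55, 1987.

H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. *NeurIPS*, 2020.

H. Daneshmand, A. Joudaki, and F. Bach. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.

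S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, and J. Rousseau. Stable ResNet. *AISTATS*, 2021.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

S. Ivolgina, P. T. Fletcher, and B. C. Vemuri. Admissibility of Stein shrinkage for batch normalization in the presence of adversarial attacks. arXiv preprint, 2025.

W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1961.

A. Joudaki, H. Daneshmand, and F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. *NeurIPS*, 2023.

S. Khoshsirat and C. Kambhamettu. Improving normalization with the James–Stein estimator. *WACV*, 2024.

M. B. Li, M. Nica, and D. M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.

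A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch, and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. *ICLR*, 2024.

H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 1951.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.
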